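# Active Constraints Square the Noise Floor of Accelerated Stochastic Projected Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant stepsize $\alpha$ and gradient noise of level $\sigma$, the accelerated stochastic projected gradient (ASPG) method converges at an accelerated linear rate until its error reaches a floor. The best known bound on this floor has order $\sigma^2\sqrt\alpha$, exactly as without constraints. We ask what an active constraint does to it. For strongly convex problems over a polyhedron, under strict complementarity, we show that the expected distance to the optimal face is at most a constant times the *square* of the known bound, however large the noise is. If the minimizer is a vertex, the floor drops to order $\alpha\sigma^4$, and a stepsize chosen from the horizon $k$ gives a last-iterate error of $O(\log^2k/k^2)$. For bound constraints we also compute the stationary law of the slack in the limit of small steps and large noise. It is the law of the square of an exponential variable, whereas without momentum it is exponential. The improvement comes from collisions with flat faces, and it can fail on the second-order cone.

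## 1 Introduction

Many problems in statistics and machine learning carry linear inequality constraints. The parameters may have to be nonnegative, or lie in a box, a simplex or an $\ell_1$ ball, and usually some of the constraints are active at the solution. At large scale, such problems are often solved by combining a projection with a momentum method such as Nesterov's accelerated gradient method [Nes04]. When the gradients are replaced by unbiased estimates, the result is the *accelerated stochastic projected gradient* (ASPG) method.

Momentum amplifies gradient noise. For a $\mu$-strongly convex objective, stepsize $\alpha$ and noise variance $\sigma^2$, the expected suboptimality of the accelerated method decays like $(1-\sqrt{\alpha\mu})^k$ down to a floor of at most $\sigma^2\sqrt{\alpha/\mu}$. See [AFGO19] for the unconstrained case and [KM20] for the proximal case. Stochastic gradient descent (SGD) has the slower rate $1-\alpha\mu$, but its floor is of order $\alpha\sigma^2$. On unconstrained quadratics, a trade-off of this kind holds for all two-step momentum methods [MRJ25].

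Can, Gürbüzbalaban and Zhu [CGZ19] proposed to study these methods, including ASPG, through the stationary distributions of their iterates. Their analysis of ASPG assumes that the projected iterate has a density, so it assigns no mass to the boundary. Later work on stationary laws with momentum concerns unconstrained problems [Wu26, LZW26], and the projected momentum methods of [WPZC26] are for equality constraints. As far as we know, no available bound on the floor of ASPG distinguishes an active constraint from an inactive one.

Without momentum, the role of the boundary is well understood. Projected SGD does not settle on the optimal face [DR21], but it stays close to it [DDJ24], and at a sharp minimum it concentrates exponentially on the scale of the stepsize [LWY22]. For the objective $\lambda x$ on the half-line, it is the waiting-time recursion of a single-server queue. Kingman's heavy-traffic theorem [Kin61] then says that for large $\sigma/\lambda$ the stationary suboptimality is approximately exponential, with mean $\alpha\sigma^2/2$. This suggests two questions. Does momentum still amplify the noise in directions where a constraint is active? And what replaces Kingman's law?

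**Contributions:** We answer both questions for smooth strongly convex objectives, under strict complementarity and a sixth moment assumption on the noise.

First, we consider bound constraints. Let an active bound have Lagrange multiplier $\lambda$, and let the noise have variance $\sigma^2$ in its normal direction. For small steps and large noise, we show that the stationary slack, multiplied by $\lambda$, is asymptotically distributed as
$$\frac{3\alpha\sigma^4}{8\lambda^2}\,\mathcal E^2,\qquad \mathcal E\sim\mathrm{Exp}(1).$$
The convergence holds in the 1-Wasserstein distance, so it also gives the leading constant of the floor at a vertex of a box.

Second, we consider arbitrary polyhedra and martingale noise. We prove a non-asymptotic bound on the distance from the last iterate to the optimal face. Up to a constant, it is the square of the bound in [AFGO19, KM20], and its stationary order $\alpha\sigma^4$ is sharp. Only the noise tangent to the optimal face contributes to the floor at order $\sqrt\alpha$. At a vertex, ASPG therefore combines the accelerated rate with a floor linear in $\alpha$.

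Third, we show that the flatness of the faces matters. At the apex of a second-order cone, under the same nondegeneracy and noise assumptions, the floor can have order $\sqrt\alpha$.

The proofs use ideas from mechanics and queueing theory. Near the optimal face, ASPG is a perturbation of the scheme of Paoli and Schatzman for inelastic impacts [PS02]. A particle driven by white noise and stopped by an inelastic wall was constructed by Bertoin [Ber07]. Its first-passage problem was studied by McKean [McK63] and, with a constant force, by Burkhardt [Bur08]. We do not use these results, and we are not aware of an earlier statement of the limit law above. We obtain it by passing to the limit in the stationary equation for exponential test functions, as in [Kin61, BDM17]. The general bound rests on a fluid-limit argument in the spirit of [Dai95].

## 2 Preliminaries

### 2.1 Notation

For $0<\mu<L$, let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We fix $f\in\mathcal S_{\mu,L}$ and a nonempty closed convex set $\mathcal C$, with Euclidean projection $\Pi_{\mathcal C}$. The minimizer of $f$ on $\mathcal C$ is $x_*$, and
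$$f_*:=f(x_*),\qquad g:=\nabla f(x_*).$$
The letter $c$ denotes positive constants that depend only on $f,\mathcal C,\mu,L$ and may change from line to line. They never depend on the stepsize, the noise or the initial point. We write $\mathcal W_1$ for the 1-Wasserstein distance. The variables $\mathcal E$ and $\mathcal G$ are independent, standard exponential and standard normal respectively.

### 2.2 ASPG method

Starting from $x_0,x_{-1}\in\mathcal C$, the method iterates
$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=\Pi_{\mathcal C}\big(y_k-\alpha(\nabla f(y_k)+\varepsilon_{k+1})\big).\tag{1}$$
We use the standard parameters
$$0<\alpha\le\frac1L,\qquad q:=\sqrt{\alpha\mu},\qquad \beta=\frac{1-q}{1+q}.$$

**Assumption 1.** The noise is adapted to a filtration $(\mathcal F_k)$, and for some $\sigma\ge1$,
$$\mathbb E[\varepsilon_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[\|\varepsilon_k\|^6\mid\mathcal F_{k-1}]\le\sigma^6 .$$

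Since $\sigma$ is only an upper bound, the normalization $\sigma\ge1$ excludes no noise distribution. The usual Lyapunov function is
$$V_k:=f(x_k)-f_*+\frac\mu2\|z_k-x_*\|^2,\qquad z_k:=x_{k-1}+\frac{x_k-x_{k-1}}q .$$
The following bound is known. We recall its proof in Appendix A, because we need a version with higher moments.

**Theorem 2** ([KM20]; see also [AFGO19]). *Under Assumption 1,*
$$\mathbb E[f(x_k)]-f_*\le\mathbb E[V_k]\le B_k:=(1-q)^kV_0+b,\qquad\text{where}\quad b:=\sigma^2\sqrt{\alpha/\mu}.$$

For i.i.d. noise, $(x_k,x_{k-1})$ is a Feller Markov chain on $\mathcal C\times\mathcal C$. Its laws are tight by Theorem 2, so it has a stationary distribution. A *stationary run* is a two-sided stationary version of this chain. Our results hold for every stationary run, and we do not need uniqueness.

The *heavy-traffic limit* means the following. The problem $(f,\mathcal C)$ is fixed. The noise is $\varepsilon_k=\sigma\hat\varepsilon_k$, where the $\hat\varepsilon_k$ are i.i.d. with a fixed centered law and $\mathbb E\|\hat\varepsilon_k\|^6\le1$. Finally,
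$$\sigma\to\infty\qquad\text{and}\qquad \alpha\sigma^4\to0 .$$
The second condition says precisely that the floor $b$ in Theorem 2 tends to zero.

### 2.3 Active constraints

A polyhedron containing $x_*$ can be written as
$$\mathcal C=\{x:\langle a_i,x-x_*\rangle\ge-\Delta_i\ \text{ for all } i\},$$
with finitely many unit vectors $a_i$ and slacks $\Delta_i\ge0$. The active set, the tangent cone and its lineality space are
$$\mathcal A:=\{i:\Delta_i=0\},\qquad \mathcal T:=\{u:\langle a_i,u\rangle\ge0\ \text{ for } i\in\mathcal A\},\qquad E:=\mathcal T\cap(-\mathcal T).$$
The *optimal face* is $\mathcal C\cap(x_*+E)$, and $x_*$ is a vertex exactly when $E=\{0\}$. Optimality gives $\langle g,u\rangle\ge0$ on $\mathcal T$, and hence $g\perp E$.

**Assumption 3** (Strict complementarity). The set $\mathcal C$ is a polyhedron, and $\langle g,u\rangle>0$ for all $u\in\mathcal T\setminus E$.

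The active normals need not be linearly independent. Put $K:=\mathcal T\cap E^\perp$, so that $\mathcal T=E\oplus K$. Let $P$ and $P_E$ be the orthogonal projections onto $\operatorname{span}K$ and $E$. By compactness, Assumption 3 gives $\gamma>0$ such that
$$\langle g,u\rangle=\langle g,Pu\rangle\ge\gamma\|Pu\|\qquad\text{for all }u\in\mathcal T.\tag{2}$$
For $x\in\mathcal C$, the number $\|P(x-x_*)\|$ is the distance from $x$ to the affine hull of the optimal face. By Hoffman's error bound [Hof52], the distance to the face itself is at most a constant times larger.

## 3 Special case: bound constraints

We begin with an active constraint whose normal is orthogonal to the other active normals. This covers boxes with nonempty interior, nonnegativity constraints, and any problem with a single active constraint.

**Theorem 4.** *Let Assumption 3 hold. Suppose that $1\in\mathcal A$ and that $a_1\perp a_i$ for all other $i\in\mathcal A$. Let $\lambda:=\langle g,a_1\rangle>0$, and suppose that $\sigma_1^2:=\mathbb E\langle a_1,\varepsilon_k\rangle^2>0$. For stationary runs in the heavy-traffic limit,*
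$$\frac{\lambda^3}{\alpha\sigma_1^4}\,\langle a_1,x_0-x_*\rangle\ \longrightarrow\ \frac38\,\mathcal E^2,\qquad\qquad \frac{\lambda}{\alpha\sigma_1^2}\,\langle a_1,x_0-x_{-1}\rangle\ \longrightarrow\ \frac{\mathcal E-\mathcal G^2}2 ,$$
*where each arrow denotes convergence of the corresponding law in $\mathcal W_1$.*

The rescaled slack thus has the limiting tail $\exp(-\sqrt{8t/3})$, in place of Kingman's exponential tail. The limit does not involve $\mu$, although $\mu$ determines the momentum parameter. Taking expectations gives the floor.

**Corollary 5.** *Let $\mathcal C$ be a box with nonempty interior, and let $x_*$ be a vertex at which all coordinates $g_i$ of the gradient are nonzero. Suppose that the coordinates of the noise have variances $\sigma_i^2>0$. For stationary runs in the heavy-traffic limit,*
$$\mathbb E[f(x_0)]-f_*=(1+o(1))\,\frac{3\alpha}4\sum_{i=1}^d\frac{\sigma_i^4}{g_i^2}.$$

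The objective need not be separable, and the coordinates of the noise need not be independent.

## 4 General polyhedral constraints

### 4.1 A squared error bound

We measure the motion transverse to the optimal face by the energy
$$H_k:=\langle g,x_k-x_*\rangle+\frac1{2\alpha}\|P(x_k-x_{k-1})\|^2 .$$
By (2), $H_k\ge\gamma\|P(x_k-x_*)\|$.

**Theorem 6.** *Let Assumptions 1 and 3 hold. For all $\alpha\in(0,1/L]$, all initial points, all $k\ge1/\sqrt{\alpha\mu}$ and all $t>0$,*
$$\mathbb P\big(H_k>tB_k^2\big)\le c\,t^{-3/2}.$$
*In particular,*
$$\mathbb E[H_k]\le c\Big((1-\sqrt{\alpha\mu})^kV_0+\sigma^2\sqrt{\alpha/\mu}\Big)^2 .$$
*If $x_*$ is a vertex, both bounds also hold with $f(x_k)-f_*$ in place of $H_k$. For stationary runs, all these statements hold with $b$ in place of $B_k$.*

The following heuristic explains the exponent. The noise adds energy of order $\alpha\sigma^2$ per step. The friction $1-\beta$ removes a fraction of order $q$ per step, and balancing the two gives $b$. However, an iterate with transverse energy $H$ is pulled back to the boundary in about $\sqrt{H/\alpha}$ steps, and the projection then destroys a fixed fraction of $H$. This second balance reads $H\approx\alpha\sigma^2\sqrt{H/\alpha}$, or $H\approx\alpha\sigma^4$. The main step of the proof, Lemma 13, shows that on a polyhedron the iterates cannot avoid such losses by sliding along the boundary.

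The stepsize $\log^2k/(\mu k^2)$ is discussed in [CGZ19], where it leads to an error of order $1/k$ up to logarithms. At a vertex, the same choice does much better.

**Corollary 7.** *Let Assumptions 1 and 3 hold, let $x_*$ be a vertex, and fix $x_{-1}=x_0\in\mathcal C$. With the constant stepsize $\alpha=\log^2k/(\mu k^2)$ for the horizon $k$,*
$$\mathbb E[f(x_k)]-f_*=O\big(\log^2k/k^2\big).$$

This does not conflict with minimax lower bounds, because the constant depends on the margin $\gamma$. Nor is it a complexity record for sharp problems, where dual averaging [DR21] and geometrically decaying stepsizes [DDC24] can do better. The point is that the unmodified constant-parameter method keeps a quadratic speed-up under persistent noise of any size.

### 4.2 Sharpness and the tangential noise

The order $\alpha\sigma^4$ cannot be improved.

**Proposition 8.** *Let Assumption 3 hold with $K\neq\{0\}$, and let the noise have a nonsingular covariance. For stationary runs in the heavy-traffic limit,*
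$$\liminf\ \frac{\mathbb E\|P(x_0-x_*)\|}{\alpha\sigma^4}>0 .$$

If the optimal face has positive dimension, the noise along it is amplified as usual. Theorem 6 implies that nothing else contributes at leading order.

**Proposition 9.** *Let Assumptions 1 and 3 hold with a fixed i.i.d. noise, and let $f$ be twice differentiable at $x_*$. For stationary runs, as $\alpha\to0$,*
$$\mathbb E[f(x_0)]-f_*=\frac18\sqrt{\frac\alpha\mu}\;\mathbb E\|P_E\varepsilon_1\|^2+o(\sqrt\alpha).$$

## 5 Curved constraints

At a vertex, Assumption 3 says that $f$ grows linearly on $\mathcal C$ away from $x_*$. Linear growth alone does not give Theorem 6, because the iterates can circle along a curved boundary and lose little energy. Consider
$$\mathcal C=\{(u,t)\in\mathbb R^3\times\mathbb R:\|u\|\le t\},\qquad f(u,t)=t+\frac\mu2\big(\|u\|^2+t^2\big).$$
Here $x_*=0$, and $\langle g,x\rangle\ge\|x\|/\sqrt2$ on $\mathcal C$.

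**Proposition 10.** *Fix $\sigma^2>2$. For every small enough $\alpha$, there are initial points and a noise satisfying Assumption 1, with $\|\varepsilon_k\|=\sigma$, such that $f(x_k)$ is constant in $k$ and*
$$f(x_k)-f_*=(1+o(1))\,\frac{\sigma^2-2}4\sqrt{\frac\alpha\mu}\qquad\text{as }\alpha\to0 .$$

The noise in this example depends on the current state, as Theorem 6 allows. We make no claim about i.i.d. noise on this cone.

## 6 Conclusion

We have determined the effect of active polyhedral constraints on the noise floor of ASPG. Transverse to the optimal face, the known error bound is replaced by its square, and the resulting order $\alpha\sigma^4$ is sharp. For bound constraints, the heavy-traffic law of the slack is that of a squared exponential. On a curved cone the improvement can disappear.

The constant in Theorem 6 comes from a compactness argument and is not explicit. We have not determined its dependence on the dimension, the weakest sufficient moment assumption, or the limit law for oblique constraints.

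## A Proofs of Results in Section 2 and Auxiliary Estimates

In all the appendices we translate so that $x_*=0$, and we write $d_k:=x_k-x_{k-1}$. We use Burkholder's inequality in the following form. For martingale differences $m_i$ and $p\ge2$,
$$\Big\|\max_{j\le n}\big\|\textstyle\sum_{i\le j}m_i\big\|\Big\|_{L^p}\le c_p\Big(\sum_{i\le n}\|m_i\|_{L^p}^2\Big)^{1/2}.$$
We also use that $1-q\ge1-\sqrt{\mu/L}>0$ and that $\alpha\sigma^2=qb$.

**Lemma 11.** *Under Assumption 1, $\big\|\max_{k\le j\le k+1/q}V_j\big\|_{L^3}\le cB_k$ for all $k\ge0$.*

*Proof of Theorem 2 and Lemma 11.* For $x\in\mathcal C$, smoothness, strong convexity and the variational inequality for the projection give
$$f(x_{k+1})+\frac{\|x_{k+1}-x\|^2}{2\alpha}\le f(x)+\frac{1-q^2}{2\alpha}\|y_k-x\|^2-\langle\varepsilon_{k+1},x_{k+1}-x\rangle .$$
Take $x=(1-q)x_k$. Then $x_{k+1}-x=qz_{k+1}$ and $y_k-x=q(z_k+qx_k)/(1+q)$. Strong convexity of $f$ and convexity of $\|\cdot\|^2$ give
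$$f(x)-f_*\le(1-q)\Big(f(x_k)-f_*-\frac{\mu q}2\|x_k\|^2\Big),$$
$$\frac{1-q^2}{2\alpha}\|y_k-x\|^2\le(1-q)\frac\mu2\big(\|z_k\|^2+q\|x_k\|^2\big).$$
Hence $V_{k+1}\le(1-q)V_k-q\langle\varepsilon_{k+1},z_{k+1}\rangle$.

Let $\bar z_{k+1}$ be the value that $z_{k+1}$ would take if $\varepsilon_{k+1}$ were zero. It is $\mathcal F_k$-measurable and satisfies $\frac\mu2\|\bar z_{k+1}\|^2\le V_k$. Since the projection is nonexpansive, $q\|z_{k+1}-\bar z_{k+1}\|\le\alpha\|\varepsilon_{k+1}\|$. Therefore
$$V_{k+1}\le(1-q)V_k+m_{k+1}+\alpha\|\varepsilon_{k+1}\|^2,\qquad |m_{k+1}|\le\sqrt{2\alpha V_k}\,\|\varepsilon_{k+1}\|,\tag{3}$$
where $m_{k+1}:=-q\langle\varepsilon_{k+1},\bar z_{k+1}\rangle$ is a martingale difference. Taking expectations proves Theorem 2.

Next, $\|m_j\|_{L^3}^2\le2qb\|V_{j-1}\|_{L^3}$. Unrolling (3) and applying Burkholder's inequality gives
$$\|V_k\|_{L^3}\le B_k+c\Big(qb\sum_{j=1}^k(1-q)^{2(k-j)}\|V_{j-1}\|_{L^3}\Big)^{1/2}.$$
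Suppose that $\|V_j\|_{L^3}\le c_1B_j$ for $j<k$. Since $(1-q)^{k-j}B_{j-1}\le B_{k-1}\le cB_k$ and $b\le B_k$, the right side is at most $(1+c\sqrt{c_1})B_k$. The induction closes for a large enough constant $c_1$.

Finally, (3) gives $V_j\le V_k+\sum_{k<i\le j}(m_i+\alpha\|\varepsilon_i\|^2)$. Over at most $1/q$ steps, the maximum of the right side has $L^3$ norm at most $cB_k+c\sqrt{bB_k}+b\le cB_k$. ∎

We now write ASPG as a perturbed frictionless recursion. With $r_k:=\nabla f(y_k)-g+(1-\beta)d_k/\alpha$, the iteration (1) becomes
$$x_{k+1}=\Pi_{\mathcal C}\big(2x_k-x_{k-1}-\alpha(g+r_k+\varepsilon_{k+1})\big).\tag{4}$$
Both $\|x_k\|^2$ and $\|z_k\|^2$ are at most $2V_k/\mu$. Moreover $d_k=\frac q{1-q}(z_k-x_k)$, $y_k=\frac{x_k+qz_k}{1+q}$, $1-\beta\le2q$ and $\langle g,x_k\rangle\le f(x_k)-f_*$. It follows that
$$\|d_k\|^2\le c\alpha V_k,\qquad \|y_k\|^2+\|r_k\|^2\le cV_k,\qquad H_k\le cV_k .\tag{5}$$
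For a polyhedron, the optimality conditions of the projection turn (4) into
$$d_{k+1}-d_k=\alpha\Big(\sum_i\nu_{i,k+1}a_i-g-r_k-\varepsilon_{k+1}\Big).\tag{6}$$
Here $\nu_{i,k+1}\ge0$, and $\nu_{i,k+1}=0$ unless $\langle a_i,x_{k+1}\rangle=-\Delta_i$. For measurability we take the multiplier vector of least norm.

**Lemma 12.** *For a stationary run on a polyhedron, under Assumption 1,*
$$\|V_0\|_{L^3}\le cb,\qquad \mathbb E\|r_0\|^2\le cb,\qquad \mathbb E\sum_{i\notin\mathcal A}\nu_{i,1}\le cb .$$

*Proof.* Conditioning on the initial state in Lemma 11 gives
$$\mathbb E\min(V_0^3,R)=\mathbb E\min(V_k^3,R)\le\mathbb E\min(cB_k^3,R).$$
Letting $k\to\infty$ and then $R\to\infty$ proves the first bound. The second follows from (5).

For the third, take the inner product of (6) at $k=0$ with $x_1$. By stationarity, $\mathbb E\langle d_1-d_0,x_1\rangle=-\mathbb E\langle d_0,d_1\rangle$. Hence
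$$\mathbb E\sum_i\Delta_i\nu_{i,1}=\frac1\alpha\mathbb E\langle d_0,d_1\rangle-\mathbb E\langle g+r_0+\varepsilon_1,x_1\rangle .$$
We have $\langle g,x_1\rangle\ge0$, and $|\mathbb E\langle\varepsilon_1,x_1\rangle|\le\alpha\sigma^2\le b$ by nonexpansiveness. The other terms are at most $cb$ by (5). Since $\Delta_i>0$ for $i\notin\mathcal A$, the claim follows. ∎

## B Proofs of Results in Section 3

We use Theorem 6 for tightness. Its proof in Appendix C does not depend on this appendix.

*Proof of Theorem 4.* **Step 1: rescaling.** Put
$$n:=\frac{\sigma_1^2}{\lambda^2}\to\infty,\qquad X_k:=\frac{\langle a_1,x_k\rangle}{\alpha\lambda n^2}\ge0,\qquad Y_k:=n(X_k-X_{k-1}).$$
The variables in the theorem are $X_0$ and $Y_0$. Since $a_1\in K$, the quantity $X_0+Y_0^2$ is at most a fixed multiple of $H_0/b^2$. It is therefore uniformly integrable by Theorem 6. So it suffices to identify the marginals of an arbitrary subsequential weak limit $(X,Y)$ of $(X_0,Y_0)$.

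Take the inner product of (6) with $a_1$. The other active normals drop out, and we obtain
$$Y_1=Y_0-\frac1n-\frac{\chi}{\sqrt n}+\frac\varrho n+R .\tag{7}$$
The three new variables are as follows.

- $\chi:=\langle a_1,\varepsilon_1\rangle/\sigma_1$ has a fixed law with mean zero and variance one, and is independent of $(X_0,Y_0)$.
- $\varrho:=\lambda^{-1}\langle a_1,\sum_{i\notin\mathcal A}\nu_{i,1}a_i-r_0\rangle$ satisfies $\mathbb E|\varrho|\to0$, by Lemma 12.
- $R:=\nu_{1,1}/(\lambda n)$ is nonnegative. If $R>0$, then $X_1=0$ and hence $Y_1\le0$.

Taking expectations in (7) gives $n\mathbb E R\to1$. Thus the measure
$$\mathfrak m_n(du):=n\,\mathbb P(-Y_1\le u<-Y_1+R)\,du$$
is supported on $[0,\infty)$, and its mass tends to one.

**Step 2: the limiting equation.** For $p\ge0$ and $z\in i\mathbb R$, let $\phi(x,y):=e^{-px-zy}$ and $\Phi(p,z):=\mathbb E\phi(X,Y)$. The symbol $\partial_z$ denotes differentiation along the imaginary axis. With $\tilde Y:=Y_1-R$, we have
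$$\begin{aligned}
n\,\mathbb E[\phi(X_0,\tilde Y)-\phi(X_0,Y_0)]&\to(z+z^2/2)\,\Phi(p,z),\\
n\,\mathbb E[\phi(X_1,\tilde Y)-\phi(X_0,\tilde Y)]&\to-p\,\mathbb E[Y\phi(X,Y)]=p\,\partial_z\Phi(p,z),\\
n\,\mathbb E[\phi(X_1,Y_1)-\phi(X_1,\tilde Y)]&=-z\int e^{zu}\,\mathfrak m_n(du).
\end{aligned}$$
In the first line, dropping $\varrho/n$ costs at most $|z|\,\mathbb E|\varrho|$, and $n(e^{z/n}\mathbb Ee^{z\chi/\sqrt n}-1)\to z+z^2/2$. The second line follows from Taylor's formula, since $X_1-X_0=Y_1/n$, the variable $Y_1$ is bounded in $L^2$, and $R\to0$ in probability. The third line holds because $X_1=0$ whenever $R>0$.

By stationarity, the three left sides sum to zero. Taking $p=0$ shows that
$$\int e^{zu}\,\mathfrak m_n(du)\to M(z):=(1+z/2)\,\Phi(0,z).$$
By Lévy's continuity theorem, $M(z)=\mathbb Ee^{zZ}$ for some random variable $Z\ge0$. So $M$ extends to a function that is analytic on $\operatorname{Re}z<0$, continuous on the closure, and bounded by one. For general $p$ we get
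$$p\,\partial_z\Phi+(z+z^2/2)\,\Phi=zM(z).$$

Let $\psi(z):=z^2+z^3/3$ and $p=1/(2\tau)$ with $\tau>0$. The equation becomes $\partial_z(e^{\tau\psi}\Phi)=2\tau e^{\tau\psi}zM$. Since $|e^{\tau\psi(iy)}|=e^{-\tau y^2}$ and $|\Phi|\le1$, integration gives, for every $\tau>0$,
$$\int_{-i\infty}^{i\infty}e^{\tau\psi(z)}zM(z)\,dz=0,\qquad\quad \mathbb Ee^{-X/(2\tau)}=2\tau\int_{-i\infty}^0e^{\tau\psi(z)}zM(z)\,dz .\tag{8}$$

**Step 3: the first identity in (8) determines $M$.** On $\operatorname{Re}z\le0$, define
$$\omega(z):=(1+z/2)\sqrt{1-z},\qquad\text{so that}\qquad \omega^2=1-\tfrac34\psi,\qquad \omega'(z)=-\frac{3z}{4\sqrt{1-z}} .$$
On the imaginary axis, $\operatorname{Re}\big(\omega(iy)^2\big)=1+\frac34y^2>0$ and $\omega(0)=1$. Hence on this axis $\omega$ is the principal square root of $1-\frac34\psi$.

Fix $a>1$. The function $w\mapsto(a+\sqrt w)^{-3}$ is completely monotone and vanishes at infinity. By Bernstein's theorem, it equals $\int_{(0,\infty)}e^{-tw}\theta(dt)$ for $\operatorname{Re}w>0$, with a positive measure $\theta$. Integrate the first identity in (8), with $\tau=3t/4$, against $e^{-t}\theta(dt)$. Fubini's theorem applies because $\int|y|\big(a+\sqrt{1+3y^2/4}\big)^{-3}dy<\infty$. We obtain
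$$\int_{-i\infty}^{i\infty}\frac{zM(z)}{(a+\omega(z))^3}\,dz=0 .$$

The integrand is $O(|z|^{-7/2})$ in the left half-plane, so we may close the contour there. A zero of $a+\omega$ solves $z^2(z+3)=4(1-a^2)<0$. This cubic has exactly one real root $z_a$, and $z_a<-3$. Its other two roots are complex conjugates with real part $(-3-z_a)/2>0$. Since $\omega$ maps $(-\infty,-3)$ increasingly onto $(-\infty,-1)$, the point $z_a$ is a simple zero of $a+\omega$, and it is the only zero in the closed left half-plane. The residue at $z_a$ must therefore vanish.

Use $\omega$ as a coordinate near $(-\infty,-3)$, and define $\Theta$ by $\Theta(\omega(z))=M(z)\sqrt{1-z}$. Then $zM(z)\,dz=-\frac43\Theta(\omega)\,d\omega$, and the residue equals $-\frac23\Theta''(-a)$. Since $a>1$ is arbitrary, $\Theta$ is affine on $(-\infty,-1)$. The bound $|M|\le1$ gives $\Theta(\omega)=O(|\omega|^{1/3})$, so $\Theta$ is constant. By analytic continuation and $M(0)=1$,
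$$M(z)=(1-z)^{-1/2}.$$

**Step 4: the marginals.** We now have $\mathbb Ee^{-zY}=(1+z/2)^{-1}(1-z)^{-1/2}$, which is the transform of $(\mathcal E-\mathcal G^2)/2$.

In the second identity in (8), $zM(z)\,dz=-\frac43d\omega$. The path $\omega(iy)$ stays in the sector $|\arg\omega|<\pi/4$, in which the Gaussian integral can be moved to the real axis. Substituting $\omega=1+3t/(8\tau)$, we find
$$\mathbb Ee^{-X/(2\tau)}=\frac{8\tau}3\int_1^\infty e^{\frac{4\tau}3(1-\omega^2)}\,d\omega=\int_0^\infty e^{-t}\exp\Big(-\frac1{2\tau}\cdot\frac{3t^2}8\Big)dt .$$
This holds for all $\tau>0$, so $X$ has the law of $\frac38\mathcal E^2$. ∎

*Proof of Corollary 5.* Theorem 4 applies to every coordinate, with $\lambda=|g_i|$. Since $\mathbb E[\frac38\mathcal E^2]=\frac34$, we get $\mathbb E\langle g,x_0\rangle\sim\frac34\alpha\sum_i\sigma_i^4/g_i^2$, which has order $b^2$.

The remainder $f(x_0)-f_*-\langle g,x_0\rangle$ is nonnegative, and is bounded both by $f(x_0)-f_*$ and by $LH_0^2/(2\gamma^2)$. After division by $b^2$, Theorem 6 shows that the first bound is uniformly integrable and the second tends to zero in probability. So the remainder has expectation $o(b^2)$. ∎

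## C Proofs of Results in Section 4

If $K=\{0\}$, then $H_k=0$ and Theorem 6 is trivial. Otherwise put $h:=Pg$ and $T:=3\|h\|/\gamma^2$. The following deterministic lemma says that frictionless motion in $K$ loses a fixed fraction of its energy on its natural time scale.

**Lemma 13.** *There is $\delta\in(0,1)$, depending only on $K$, $h$ and $\gamma$, with the following property. Let $s\ge1/\delta$ and $n=\lceil Ts\rceil$. Let $u_{-1},u_0\in K$ and $e_1,\dots,e_n\in\operatorname{span}K$, and define*
$$u_j=\Pi_K(2u_{j-1}-u_{j-2}-h-e_j),\qquad J_j:=\langle h,u_j\rangle+\tfrac12\|u_j-u_{j-1}\|^2 .$$
*If $J_0\le s^2$ and $\max_{j\le n}\|e_1+\dots+e_j\|\le\delta s$, then $J_n\le(1-\delta)^2s^2$.*

*Proof.* We work in $\operatorname{span}K$, where $K$ has nonempty interior. Write $K=\{u:\langle p_i,u\rangle\ge0\text{ for all }i\}$ with finitely many unit vectors $p_i$. Choose $\bar u$ with $\langle p_i,\bar u\rangle\ge1$ for all $i$. Put
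$$v_j:=u_j-u_{j-1},\qquad S_j:=e_1+\dots+e_j,\qquad w_j:=v_j+S_j .$$
Then $w_j-w_{j-1}=N_j-h$, where $N_j=\sum_i\eta_{ij}p_i$, $\eta_{ij}\ge0$, and $\eta_{ij}=0$ unless $\langle p_i,u_j\rangle=0$. In particular, $\langle N_j,v_j\rangle=-\langle N_j,u_{j-1}\rangle\le0$.

**Step 1: an energy inequality.** Assume the hypotheses for some $\delta\in(0,1)$. The constants in this step do not depend on $\delta$. For $\tilde J_j:=\langle h,u_j\rangle+\frac12\|w_j\|^2$,
$$\begin{aligned}\tilde J_j-\tilde J_{j-1}&=\langle N_j,v_j\rangle+\langle N_j-h,S_j\rangle-\tfrac12\|N_j-h\|^2\\&\le\delta s\|N_j-h\|-\tfrac12\|N_j-h\|^2.\end{aligned}\tag{9}$$
Since $\sum_i\eta_{il}\le\langle\bar u,N_l\rangle$ and $\sum_{l\le j}N_l=w_j-w_0+jh$, we have
$$\Lambda_j:=\sum_{l\le j}\Big(1+\sum_i\eta_{il}\Big)\le c(\|w_j\|+s).$$
Also $\sum_{l\le j}\|N_l-h\|\le c\Lambda_j$. Summing (9) gives $\frac12\|w_j\|^2\le s^2+cs(\|w_j\|+s)$. Therefore $\|w_j\|\le cs$, $\Lambda_n\le cs$ and $|\tilde J_j-J_j|\le c\delta s^2$. Summing (9) once more, we find for $0\le j\le j'\le n$ that
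$$J_{j'}\le J_j+c\delta s^2-\tfrac12\sum_{j<l\le j'}\|N_l-h\|^2.\tag{10}$$

**Step 2: a limit that conserves energy.** Suppose that the lemma is false. Then there is a sequence of examples with $\delta\to0$, $s\to\infty$ and $J_n>(1-\delta)^2s^2$. By (10), uniformly in $j$,
$$J_j=(1+o(1))s^2,\qquad \|N_j\|=o(s).$$
It follows that $\eta_{ij}=o(s)$ and $\|v_j-v_{j-1}\|=o(s)$. If $\eta_{ij}>0$ and $j<n$, then $\langle p_i,u_j\rangle=0$, so $\langle p_i,v_j\rangle\le0\le\langle p_i,v_{j+1}\rangle$. Thus
$$\eta_{ij}>0,\ j<n\quad\Longrightarrow\quad\langle p_i,u_j\rangle=0\ \text{ and }\ \langle p_i,w_j\rangle=o(s).\tag{11}$$

We use a clock that counts both steps and reaction forces. At the points $\Lambda_j/s$, define
$$t=\frac js,\qquad \ell_i=\frac1s\sum_{l\le j}\eta_{il},\qquad U=\frac{u_j}{s^2},\qquad W=\frac{w_j}s .$$
Interpolate linearly, and extend by constants to a common bounded interval. The mesh tends to zero, and the functions are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and we keep the same letters for the limits.

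The limits $t$ and $\ell_i$ are nondecreasing, $t$ runs from $0$ to $T$, and $U$ takes values in $K$. Almost everywhere,
$$U'=Wt',\qquad W'=-ht'+\sum_i\ell_i'\,p_i,\qquad \langle h,U\rangle+\tfrac12\|W\|^2=1.\tag{12}$$
The last step contributes only $o(1)$ to $\ell_i$. So by (11), $\ell_i$ is locally constant outside the closed set $\{\langle p_i,U\rangle=\langle p_i,W\rangle=0\}$.

**Step 3: such a limit cannot exist.** The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence, almost everywhere, $\ell_i'>0$ implies both $\langle p_i,U\rangle=0$ and $\langle p_i,W'\rangle=0$. Taking inner products of the middle equation in (12) with $W'$ and with $U$ gives
$$\|W'\|^2=-\langle h,W'\rangle\,t',\qquad\quad -\langle W',U\rangle=\langle h,U\rangle\,t'\ge\gamma\|U\|\,t'.$$

Almost everywhere on $\{U=0\}$ we have $U'=0$ and $\|W\|=\sqrt2$, and therefore $t'=0$. So at almost every point with $t'>0$, the second relation gives $\|W'\|\ge\gamma t'$, and then the first gives $\langle h,W'\rangle\le-\gamma^2t'$. Where $t'=0$, the first relation gives $W'=0$, and the same inequality holds.

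Consequently $\langle h,W\rangle$ decreases by at least $\gamma^2T=3\|h\|$. This contradicts $\|W\|\le\sqrt2$. ∎

*Proof of Theorem 6.* Let $\delta$ be as in Lemma 13. Put
$$N:=\lfloor1/q\rfloor,\qquad \bar s:=\frac{\delta(1-\delta)}{(T+1)q},\qquad \Omega:=\{V_j\le\eta\text{ for all }k-N\le j\le k\}.$$
Note that $\alpha\bar s^2$ does not depend on $\alpha$. By (5), we can choose $\eta>0$, depending only on the problem, so that on $\Omega$ and for $k-N\le j\le k$:

1. $x_j$ lies in an open ball around $0$ in which $\mathcal C$ and $\mathcal T$ coincide;
2. $\|r_j\|\le\delta/(2T+2)$;
3. $H_j\le\alpha\bar s^2$.

Lemma 11 gives $\mathbb P(\Omega^c)\le cB_{k-N}^3\le cB_k^3$.

By property 1, on $\Omega$ the projections in (4) during this period are also projections onto $\mathcal T=E\oplus K$. Hence $u_j:=Px_j/\alpha$ follows the recursion of Lemma 13, with $e_j=P(r_{j-1}+\varepsilon_j)$ and $J_j=H_j/\alpha$.

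Fix $s\ge1/\delta$. We look back from time $k$ through windows of geometrically increasing length. Define
$$s_i:=(1-\delta)^{-i}s,\qquad k_0:=k,\qquad k_i:=k_{i-1}-\lceil Ts_i\rceil,$$
and let $I\ge0$ be the least index with $s_I\ge\bar s$. If $I\ge1$, then $k-k_I\le(T+1)s_I/\delta\le1/q$. So in all cases $k_I\ge k-N$.

For $1\le i\le I$, let $\Omega_i$ be the event that
$$\Big\|\sum_{k_i<l\le j}\varepsilon_l\Big\|\le\frac{\delta s_i}2\qquad\text{for all }k_i<j\le k_{i-1}.$$
Burkholder's inequality with $p=6$ gives $\mathbb P(\Omega_i^c)\le c\sigma^6s_i^{-3}$. On $\Omega\cap\Omega_i$, property 2 and Lemma 13 show that $J_{k_i}\le s_i^2$ implies $J_{k_{i-1}}\le s_{i-1}^2$. Property 3 gives $J_{k_I}\le s_I^2$. Thus $J_k\le s^2$ on $\Omega\cap\Omega_1\cap\dots\cap\Omega_I$, and
$$\mathbb P(H_k>\alpha s^2)\le c\sigma^6s^{-3}+cB_k^3 .$$
After enlarging $c$, this also holds for $s<1/\delta$, because $\sigma\ge1$.

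Put $y=\alpha s^2$ and use $\sigma^2\sqrt\alpha\le cB_k$. For $y\le1$ we obtain
$$\mathbb P(H_k>y)\le cB_k^3\,y^{-3/2}.\tag{13}$$
For $y>1$, (13) follows from $H_k\le cV_k$, Lemma 11 and Markov's inequality. Taking $y=tB_k^2$ proves the tail bound, and integrating it proves the bound on the mean.

At a vertex, (2) gives $f(x_k)-f_*\le H_k+LH_k^2/(2\gamma^2)$. This transfers (13) to $f(x_k)-f_*$ for $y\le1$. For $y>1$, use $f(x_k)-f_*\le V_k$.

For a stationary run, condition on the initial state, bound the probability by $\min(1,cB_k^3y^{-3/2})$, and let $k\to\infty$. ∎

*Proof of Corollary 7.* Here $q=\log k/k$, and $V_0$ does not depend on $\alpha$. For large $k$, Theorem 6 applies, and $B_k\le V_0/k+\sigma^2\log k/(\mu k)$. ∎

*Proof of Proposition 8.* Fix a unit vector $w\in K$, and let $m:=\lceil\sigma^2\rceil$. We have
$$x_m-2x_0+x_{-m}=\sum_{|j|<m}(m-|j|)(d_{j+1}-d_j),$$
and the weights sum to $m^2$. Since $\langle w,a_i\rangle\ge0$ for $i\in\mathcal A$, equation (6) and Lemma 12 give
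$$\frac{\langle w,x_m-2x_0+x_{-m}\rangle}{\alpha m^2}\ge Z-\langle w,g\rangle-\varrho,\qquad Z:=-\frac1{m^2}\sum_{|j|<m}(m-|j|)\langle w,\varepsilon_{j+1}\rangle,$$
where $\mathbb E|\varrho|\to0$. By Lyapunov's central limit theorem, $Z$ converges in law to a nondegenerate normal variable. So the expected positive part of the left side stays bounded away from zero. It is at most $4\,\mathbb E\|Px_0\|/(\alpha m^2)$. ∎

*Proof of Proposition 9.* Let $Q:=\nabla^2f(0)$, and let $Q_E:=P_EQP_E$, viewed as an operator on $E$. The projection $P_E$ annihilates $g$ and the active normals. Hence
$$P_Ex_{k+1}=P_Ey_k-\alpha\big(Q_EP_Ey_k+P_E\varepsilon_{k+1}+F_{k+1}\big),$$
where
$$F_{k+1}:=P_E\Big(\nabla f(y_k)-g-Qy_k+QPy_k-\sum_{i\notin\mathcal A}\nu_{i,k+1}a_i\Big).$$
The Taylor remainder $\nabla f(y)-g-Qy$ is $o(\|y\|)$ near zero and $O(\|y\|)$ globally, and $\mathbb E\|y_k\|^2\le cb$. Theorem 6 gives $\mathbb E\|Py_k\|\le cb^2$, and Lemma 12 controls the last term. Together these give $\mathbb E\|F_k\|=o(\sqrt b)$.

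Let $G_j$ be the impulse response of this linear recursion on $E$. A unit impulse creates a state whose Lyapunov function is at most $\alpha$. So (3), applied without noise to the quadratic with Hessian $Q_E$, gives $\|G_j\|\le c\sqrt\alpha\,(1-q)^{j/2}$. In particular, $\sum_j\|G_j\|\le c$. By stationarity,
$$P_Ex_0=\sum_{j\ge0}G_j(P_E\varepsilon_{-j}+F_{-j}).$$
Put $\xi:=\sum_{j\ge0}G_jP_E\varepsilon_{-j}$. Then $\mathbb E\|x_0-\xi\|=o(\sqrt b)$.

Both $\|x_0\|^2/b$ and $\|\xi\|^2/b$ are bounded in $L^3$, by Lemma 12 applied to the original problem and to the quadratic on $E$. Also $\mathbb E\langle g,x_0\rangle\le cb^2$. A second-order expansion of $f$ now gives
$$\mathbb E[f(x_0)]-f_*=\tfrac12\mathbb E\langle\xi,Q_E\xi\rangle+o(b).$$

Consider an eigenvector of $Q_E$ with eigenvalue $\theta$, along which the noise has variance $\varsigma^2$. The corresponding component of $\xi$ is a stationary AR(2) process with coefficients $\phi_1=(1+\beta)(1-\alpha\theta)$ and $\phi_2=-\beta(1-\alpha\theta)$. Its variance is
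$$\frac{(1-\phi_2)\,\alpha^2\varsigma^2}{(1+\phi_2)(1-\phi_1-\phi_2)(1+\phi_1-\phi_2)}=(1+o(1))\,\frac{\alpha\varsigma^2}{4q\theta}.$$
Multiplying by $\theta/2$ and summing over an orthonormal eigenbasis completes the proof. ∎

## D Proof of the Result in Section 5

*Proof of Proposition 10.* Let $\rho:=1-q$. For this objective, (1) reads
$$x_{k+1}=\Pi_{\mathcal C}\big(2\rho x_k-\rho^2x_{k-1}-\alpha(g+\varepsilon_{k+1})\big),\qquad g=(0,1).$$
For $r>0$, put
$$m:=(1+q^2)r+\alpha,\qquad \theta:=\frac{2\rho r}{m+\rho^2r}\in(0,1).$$
Write $x_k=(u_k,t_k)$, and consider states satisfying
$$\|u_k\|=\|u_{k-1}\|=t_k=t_{k-1}=r,\qquad \langle u_k,u_{k-1}\rangle=\theta r^2.\tag{14}$$
Let $n_k$ be the unit vector along $u_{k-1}\times u_k$. Take $\varepsilon_{k+1}=(\pm\sigma n_k,0)$ with independent fair signs.

The point $(\tilde u,\tilde t)$ to be projected satisfies
$$\tilde t=2r-m,\qquad \langle\tilde u,u_k\rangle=(2\rho-\rho^2\theta)r^2=\theta mr,$$
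$$\|\tilde u\|^2=(4\rho^2+\rho^4-4\rho^3\theta)r^2+\alpha^2\sigma^2 .$$
By the definition of $\theta$,
$$m^2-(4\rho^2+\rho^4-4\rho^3\theta)r^2=(m-\rho^2r)(m+\rho^2r-2\rho r)(1+\theta).$$
Hence $\|\tilde u\|=m$ exactly when
$$\alpha^2\sigma^2=(\alpha+2qr)(\alpha+2q^2r)(1+\theta).\tag{15}$$
In that case $|\tilde t|<m$, and the projection is $\frac{m+\tilde t}2(\tilde u/m,1)=r(\tilde u/m,1)$. So (14) holds again at time $k+1$, and by induction at all times.

It remains to solve (15). With $r=R\alpha/q$, it becomes
$$\sigma^2=(1+2R)(1+2qR)(1+\theta).$$
For fixed $R>0$, the right side tends to $2(1+2R)$ as $\alpha\to0$. By the intermediate value theorem, there is a solution with $R\to(\sigma^2-2)/4$. Finally, $f(x_k)-f_*=r+\mu r^2$ and $\alpha/q=\sqrt{\alpha/\mu}$, which proves the claim. ∎
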